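# Old Dynamics Cannot Climb Trees: An Impossibility Theorem for Memoryless Local Learning in Zero-sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The Brown–von Neumann–Nash (BNN) dynamics solves every zero-sum matrix game using only the current strategy and the current payoffs. Zhang and Stella recently stated that it also solves extensive-form games when run at each information set with counterfactual weighting. We show that this statement is false, and that changing the update rule cannot repair it. Take any rule that maps the current policy, advantages and opponent reach probability at an information set to a policy update. Under a regularity condition alone, there is a two-player zero-sum game with perfect recall, and a fully mixed initial profile, from which exploitability stays bounded away from zero forever. For the BNN and Smith dynamics the failure is robust: it occurs from a neighbourhood of the uniform policy, on an open set of payoffs, and under discretization and noise. A non-local version of BNN converges at rate $O(1/t)$, so the obstruction comes from decomposing the update over information sets.

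**Keywords:** multi-agent learning; evolutionary dynamics; extensive-form games; last-iterate convergence

## 1 Introduction

Large zero-sum games of imperfect information are usually solved one information set at a time. For time-average convergence this is justified by counterfactual regret minimization [18]: any no-regret rule, run locally on counterfactual values, solves the whole game. Averaging is awkward with neural policies and changing payoffs, so one would like a similar principle for the last iterate.

Last-iterate methods for matrix games are of two kinds. Some keep additional state, such as a reference policy or a past gradient. Others, including the BNN and Smith dynamics [1, 14], keep nothing but the current policy. The second kind has no reference policy to reset and no regularization strength to tune. For these reasons Zhang and Stella [17] proposed running BNN at every information set, driven by three estimated quantities: the policy, the advantages and the opponent's reach probability. We ask whether *any* update built from these three quantities converges in all zero-sum games.

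An example shows the difficulty. Let one player decide whether to pay a fee to enter a version of matching pennies. Play in the pennies game oscillates, and so does the advantage of entering. BNN responds to the positive part of that advantage, which gives the entry probability a component at twice the frequency of the oscillation. The entry probability in turn scales the stakes faced by the opponent. This feeds the oscillation, much as a child pumps a swing, and the gain can cancel the damping that BNN supplies. We prove that a mechanism of this kind is always available: the nonlinearity a rule needs to damp matching pennies can be used in a tree to sustain a cycle.

Our contributions are as follows.

1. We prove that no regular memoryless local rule converges in all two-player zero-sum extensive-form games (Theorem 1).
2. We give a family of games in which counterfactual BNN and Smith dynamics fail robustly from the uniform policy (Theorem 2 and Corollary 1). This disproves Lemma 3 and Theorems 4 and 5 of [17].
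3. We show that locality cannot be dropped from Theorem 1, by giving a memoryless, parameter-free BNN dynamics on the whole tree that converges (Proposition 1).

### 1.1 Related Work

Convergence of BNN in zero-sum matrix games goes back to Brown and von Neumann [1]. Hofbauer and Sandholm [8] extended it to broad families of dynamics in stable games, and Fox and Shamma [3] interpreted these results through passivity. Our energy function is modelled on their Lyapunov functions. Hofbauer and Sandholm [9] showed that oscillating payoffs can keep inferior actions in use. Zhang and Stella [17] identified a related Jensen bias caused by external noise. In our construction the players' own oscillation takes the place of the noise.

The impossibility theorems of Hart and Mas-Colell [6] and Milionis et al. [12] rely on games that are not two-player zero-sum. For zero-sum extensive-form games, Perolat et al. [13] proved recurrence of follow-the-regularized-leader. Fujimoto et al. [4] found divergence of gradient and replicator learning in repeated games with memory. Those dynamics already fail to converge in matching pennies. Theorem 1 also covers the rules that converge in every zero-sum matrix game. To our knowledge it is the first result to do so.

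Established last-iterate guarantees in trees use additional state or non-local updates. Examples are iterated reward regularization for games with interior equilibria [13], optimistic methods in sequence form [10, 11], local optimistic updates in perturbed games [11], and extensive-form fictitious play [7]. Proposition 1 combines the argument of [1] with the conic lifting of Gordon [5] and Chakrabarti et al. [2].

## 2 Preliminaries

### 2.1 Extensive-form Games

All games are finite, two-player and zero-sum, with perfect recall. For a behaviour profile $\pi$, the expected payoffs are $U_1=-U_2$, and

$$\mathrm{NashConv}(\pi)=\sum_{i}\Big(\max_{\pi_i'}U_i(\pi_i',\pi_{-i})-U_i(\pi)\Big).$$

At an information set $I$, let $x_I$ be the owner's contribution to the reach probability and $\rho_I$ that of the opponent and chance. Let $A(I,\cdot)$ be the vector of advantages conditional on reaching $I$. A fully mixed profile with a nonzero advantage has positive NashConv.

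Our counterexamples are all *blind* games. These have no chance moves, and every information set has two actions, $0$ and $1$. Player 1 makes all her moves first, and player 2 then moves without observing them. Hence $\rho_I=1$ everywhere. Write $p_I=\pi(1\mid I)$ and call $d_I=A(I,1)-A(I,0)$ the *gap*. If player $i$ owns $I$, then

$$\partial U_i/\partial p_I=x_Id_I. \tag{1}$$

A *block* of size $W$ consists of $W$ consecutive binary choices that end a player's turn, where the payoff is affine in the number of ones chosen. The block is *synchronized* if all of its $2^W-1$ information sets have the same $p_I$. They then have the same gap, because changing any one choice from $0$ to $1$ raises the expected number of ones by exactly one.

### 2.2 Memoryless Local Rules

A *memoryless local rule* is a dynamics

$$\dot\pi(\cdot\mid I)=F\big(\pi(\cdot\mid I),\,A(I,\cdot),\,\rho_I\big)$$

that preserves the simplex and uses the same $F$ at all information sets with the same number of actions. In a blind game it reduces to

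$$\dot p_I=f(p_I,d_I).$$

**Assumption 1.** The function $f$ is locally Lipschitz on $(0,1)\times\mathbb R$. For each $p$ there is $\varepsilon>0$ such that $f(p,\cdot)$ is monotone on $[0,\varepsilon]$.

The second clause only excludes infinitely many oscillations as $d\downarrow0$. By o-minimality [16], it holds whenever $f$ is given by a finite formula in arithmetic operations, real powers, $\exp$, $\log$ and $\max$. This includes every ReLU or tanh network. By uniqueness of solutions, a synchronized block stays synchronized along a fully mixed trajectory.

The counterfactual BNN dynamics of [17] is $F(\pi,A,\rho)=\rho\,([A]_+-\pi\,\mathbf 1^\top[A]_+)$. The counterfactual Smith dynamics moves probability from action $j$ to action $k$ at rate $\rho\,\pi_j[A_k-A_j]_+$. Both give

$$f(p,d)=\kappa(p)\,d+(\tfrac12-p)\,|d|, \tag{2}$$

with $\kappa(p)=\frac14+(p-\frac12)^2$ for BNN and $\kappa(p)=\frac12$ for Smith.

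## 3 Memoryless Local Dynamics in Extensive-form Games

### 3.1 Energy Balance and Reach Weights

In a matrix game, convergence rests on a cancellation between the two players. In a tree, weighting by the owner's reach preserves this cancellation but leaves an extra term.

**Lemma 1.** *In a blind game, for any $C^1$ functions $G_I$ and any $C^1$ path of profiles,*

$$\frac{d}{dt}\sum_I x_IG_I(d_I)=\sum_I\dot x_I\big(G_I(d_I)+d_I\dot p_I\big)+\sum_Ix_I\big(G_I'(d_I)-\dot p_I\big)\dot d_I.$$

The first sum on the right vanishes in a matrix game, where $x_I=1$. In a tree it couples a player's earlier and later decisions, and the zero-sum property does not control its sign. The proof of Lemma 3 in [17] sets the corresponding second-order terms to zero.

### 3.2 Nonlinearity and Pumping

Fix $\bar p\in(0,1)$, let $g=f(\bar p,\cdot)$, and suppose that $d\,g(d)>0$ for $d\ne0$. Put

$$G(d)=\int_0^d g,\qquad M(d)=G(d)+d\,g(d).$$

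Small, fast oscillations of matching pennies around $\bar p$ are described by

$$u'=g(z),\qquad z'=-w\,g(u), \tag{3}$$

where $u$ and $z$ are the two gaps and $w>0$ is a relative weight. This system conserves $wG(u)+G(z)$. On a periodic orbit of (3), with time variable $\tau$, define

$$D(a,c)=\oint g(a+cu)\,d\tau,\qquad P(a,c)=\oint g(a+cu)\,M(u)\,d\tau.$$

For an earlier decision with gap $a+cu$, the number $D$ measures its drift over one period. By Lemma 1, $P$ measures the energy it pumps into the oscillation. The next lemma shows that pumping without drift is always possible when $g$ is not odd.

**Lemma 2.** *Suppose Assumption 1 holds and $g$ is not odd. Then there are $w>0$, a periodic orbit of (3) around the origin, and a segment in the $(a,c)$-plane such that $P$ has no zero on the segment and $D$ has strictly opposite signs at its endpoints.*

### 3.3 Impossibility Result

**Theorem 1.** *For every memoryless local rule satisfying Assumption 1, there are a two-player zero-sum game with perfect recall, a fully mixed initial profile and $\varepsilon>0$ such that*

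$$\mathrm{NashConv}(\pi(t))\ge\varepsilon\qquad\text{for all }t\ge0.$$

*The game has two actions per information set and no chance moves. If $d\,f(p,d)>0$ for all $p\in(0,1)$ and $d\neq0$, the trajectory can be taken to be periodic and fully mixed.*

A rule that is odd in $d$ already fails in a matrix game. For the remaining rules, the proof places $N$ pumping decisions above an oscillator. Their effect grows linearly in $N$, while the damping has a bound independent of $N$. A topological argument then balances the two exactly.

The hard game itself is easy to solve by linear programming, and each local update receives exact feedback. The failure is therefore due to the form of the learning rule.

## 4 BNN Dynamics in Extensive-form Games

### 4.1 Robust Non-convergence

Theorem 1 gives one bad trajectory for each rule. For BNN and Smith, a simpler game gives an attracting region.

In the blind game $\mathcal G(C,W)$, player 1 first chooses In (action 1) or Out. After In she plays a block of size $W$, choosing $n_1$ ones. Player 2 always plays a block of size $W$, choosing $n_2$ ones. Put $\mathsf y=2C+2+n_1-W/2$ and $\mathsf u=n_2-W/2$. Player 1 receives

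$$\mathbf 1_{\mathrm{In}}\,(\mathsf y\,\mathsf u-\beta)-C\,\mathsf u.$$

The entry fee is $\beta=1/\kappa(\frac12)$, which is $4$ for BNN and $2$ for Smith. Let $\phi_t$ denote the flow.

**Theorem 2.** *Consider the counterfactual BNN or Smith dynamics in $\mathcal G(C,W)$, with $C$ sufficiently large and $W$ sufficiently large given $C$. There is a compact neighbourhood $K$ of the uniform profile, in the space of all behaviour profiles, such that $\phi_1(K)\subset\operatorname{int}K$ and every profile in $\phi_{[0,1]}(K)$ is fully mixed and not a Nash equilibrium. In particular, NashConv is bounded away from zero on all trajectories starting in $K$.*

Strict trapping survives small perturbations, including those of the stochastic recursion studied in [17].

**Corollary 1.** *Fix $C$ and $W$ as in Theorem 2. There is $\varepsilon>0$ such that, from any initial profile in $K$, NashConv remains at least $\varepsilon$ forever in each of the following cases.*

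1. *The terminal payoffs undergo any sufficiently small zero-sum perturbation.*
2. *The dynamics is discretized with step sizes $\alpha_k$, and advantages are observed with conditionally unbiased noise of variance at most $\sigma^2$. Here the conclusion holds with probability at least $1/2$, provided $\sum_k\alpha_k^2$ and $\sigma\ge0$ are sufficiently small.*

The potential in [17] is the sum of squared positive counterfactual advantages, up to a constant factor. It is continuous and positive near $\phi_{[0,1]}(K)$. Its expectation therefore stays above a constant independent of $\sigma$, contrary to the $O(\sigma)$ floor stated there. This does not affect the normal-form results or the experiments of [17].

### 4.2 A Convergent Non-local Dynamics

Let $X_i$ be player $i$'s polytope of realization plans, with $x_i(\varnothing)=1$, and let $\mathcal C_i$ be the cone it generates. Write $U_1=x_1^\top\mathbf Ux_2$, $v_1=\mathbf Ux_2$ and $v_2=-\mathbf U^\top x_1$. Let $\|\cdot\|$ be the Euclidean norm over nonempty sequences. Define

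$$e_i=\arg\max_{e\in\mathcal C_i}\Big\{\langle v_i,\,e-e(\varnothing)x_i\rangle-\tfrac12\|e\|^2\Big\},\qquad \dot x_i=e_i-e_i(\varnothing)\,x_i. \tag{4}$$

In a matrix game, $e_i$ is the vector of positive advantages and (4) is exactly BNN. In a tree, the positive part is taken jointly over all of a player's information sets.

**Proposition 1.** *If each player has between $1$ and $n$ information sets, every solution of (4) satisfies $\mathrm{NashConv}\le 2n/t$.*

## 5 Conclusion

Counterfactual decomposition transfers no-regret guarantees from simplices to trees, but it does not transfer memoryless last-iterate convergence. A regular method that converges in all zero-sum trees must use more than the current policy, advantages and opponent reach at each information set.

Theorem 1 has limits. The game and its payoff range depend on the rule, and we prove that the bad trajectories form an attracting region only for BNN and Smith. Discontinuous rules are not covered, nor are rules that read the depth or the owner's reach of an information set.

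## References

[1] G. W. Brown and J. von Neumann. Solutions of games by differential equations. *Contributions to the Theory of Games I*, 1950.

[2] D. Chakrabarti, J. Grand-Clément and C. Kroer. Extensive-form game solving via Blackwell approachability on treeplexes. arXiv:2403.04680.

[3] M. J. Fox and J. S. Shamma. Population games, stable games, and passivity. *Games*, 2013.

[4] Y. Fujimoto, K. Ariu and K. Abe. Learning in multi-memory games triggers complex dynamics diverging from Nash equilibrium. arXiv:2302.01073.

[5] G. J. Gordon. No-regret algorithms for online convex programs. *NIPS*, 2006.

[6] S. Hart and A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review*, 2003.

[7] J. Heinrich, M. Lanctot and D. Silver. Fictitious self-play in extensive-form games. *ICML*, 2015.

[8] J. Hofbauer and W. H. Sandholm. Stable games and their dynamics. *Journal of Economic Theory*, 2009.

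[9] J. Hofbauer and W. H. Sandholm. Survival of dominated strategies under evolutionary dynamics. *Theoretical Economics*, 2011.

[10] C.-W. Lee, C. Kroer and H. Luo. Last-iterate convergence in extensive-form games. *NeurIPS*, 2021.

[11] M. Liu, A. Ozdaglar, T. Yu and K. Zhang. The power of regularization in solving extensive-form games. arXiv:2206.09495.

[12] J. Milionis, C. Papadimitriou, G. Piliouras and K. Spendlove. Nash, Conley, and computation: Impossibility and incompleteness in game dynamics. arXiv:2203.14129.

[13] J. Perolat et al. From Poincaré recurrence to convergence in imperfect information games: Finding equilibrium via regularization. arXiv:2002.08456.

[14] M. J. Smith. The stability of a dynamic model of traffic assignment. *Transportation Science*, 1984.

[15] E. C. Titchmarsh. The zeros of certain integral functions. *Proceedings of the London Mathematical Society*, 1926.

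[16] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 1996.

[17] T. Zhang and L. Stella. Teaching an old dynamics new tricks: Regularization-free last-iterate convergence in zero-sum games via BNN dynamics. *AAMAS*, 2026. arXiv:2602.08938.

[18] M. Zinkevich, M. Johanson, M. Bowling and C. Piccione. Regret minimization in games with incomplete information. *NIPS*, 2007.

## Appendix

## A Theoretical Proofs

We use two classical results.

- **Titchmarsh's convolution theorem** [15]. If $\chi,\psi\in L^1(0,T)$ and $\chi*\psi=0$ on $(0,T)$, then $\chi=0$ a.e. on $(0,T_1)$ and $\psi=0$ a.e. on $(0,T_2)$, for some $T_1,T_2\ge0$ with $T_1+T_2\ge T$.
- **The Poincaré–Miranda theorem.** A continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $j$, its $j$th component is positive on one face normal to the $j$th axis and negative on the other.

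### A.1 Proof of Lemma 1

By the product rule it suffices to show that

$$\sum_Ix_I\dot p_I\dot d_I=\sum_I\dot x_Id_I\dot p_I. \tag{5}$$

Let $i(I)$ be the owner of $I$. By (1),

$$\sum_I\dot p_I\frac{d}{dt}(x_Id_I)=\sum_{I,J}\frac{\partial^2U_{i(I)}}{\partial p_I\,\partial p_J}\,\dot p_I\dot p_J.$$

Pairs with different owners cancel because $U_1=-U_2$. For a common owner, the mixed derivative vanishes unless one information set strictly precedes the other. If $J$ precedes $I$, it equals $d_I\,\partial x_I/\partial p_J$, since $d_I$ does not depend on $p_J$. Each such pair appears twice, so the right side is $2\sum_I\dot x_Id_I\dot p_I$. Expanding the left side gives (5). ∎

### A.2 Proof of Lemma 2

Let $\bar E=\min\{G(-\infty),G(+\infty)\}\in(0,\infty]$. For $0<e<\bar E$, let $u_-(e)<0<u_+(e)$ be the solutions of $G(u)=e$. For $0<E<\min\{w,1\}\bar E$, the level set $wG(u)+G(z)=E$ is a periodic orbit of (3), traversed clockwise in the $(u,z)$-plane. The coarea formula gives $du\,dz=dE\,d\tau$. Define

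$$\chi(e)=u_+g(u_+)-u_-g(u_-)=\int_{u_-}^{u_+}u\,g'(u)\,du.$$

The second equality holds because $\int_{u_-}^{u_+}g=0$.

**Case 1: $\chi\not\equiv0$.** Take $w=1$. On every orbit, $D(0,1)=-\oint dz=0$. Let $Q(E)$ be the value of $P(0,1)$ on the orbit of energy $E$. Then

$$Q(E)=-\oint M(u)\,dz=\int_{G(z)<E}\chi(E-G(z))\,dz=\int_0^E\chi(E-e)\,\psi(e)\,de,$$

where $\psi=u_+'-u_-'$ is positive and integrable on $(0,E)$. By Titchmarsh's theorem, $Q\not\equiv0$.

The integral formula for $\chi$ also shows that $Q(E)$ is the integral of $ug'(u)$ over the region enclosed by the orbit. Thus $Q$ is locally absolutely continuous, $Q(0+)=0$, and for almost every $E$,

$$Q'(E)=\oint u\,g'(u)\,d\tau=\partial_cD(0,1).$$

The last equality follows by dominated convergence. Indeed, $g$ is locally Lipschitz, and $u'$ vanishes only twice per period, so $g'(u(\tau))$ exists for almost every $\tau$.

Since $Q^2$ is not constant, there is such an $E$ with $Q(E)Q'(E)\ne0$. A short segment through $(0,1)$ in the $c$-direction has the required properties.

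**Case 2: $\chi\equiv0$.** Since $(\log|u_\pm|)'=1/(u_\pm g(u_\pm))$, we have $u_-=-\ell u_+$ for a constant $\ell>0$. As $e\uparrow\bar E$, one of $|u_\pm|$ tends to infinity, and hence both do. Therefore

$$G(-\ell u)=G(u)\qquad\text{for all }u\ge0. \tag{6}$$

As $g$ is not odd, $\ell\neq1$. By Assumption 1 and (6), $g$ is nondecreasing on an open interval $J$ containing $0$. The substitution

$$g\mapsto-g(-\,\cdot),\qquad (u,z,a,c)\mapsto(-u,-z,-a,c)$$

replaces $\ell$ by $1/\ell$ and negates $D$ and $P$. So we may assume that $\ell>1$.

For a small $\eta>0$, define

$$\Omega(w,E)=\{(v,z):wG(wv)+G(z)\le E\},\qquad \Phi(w,E)=\iint_{\Omega(w,E)}g\big(-\eta(1+v)\big)\,dv\,dz.$$

With $u=wv$, the boundary of $\Omega$ is an orbit of (3), and the integrand is $g(a+cu)$ for $(a,c)=(-\eta,-\eta/w)$. Moreover $\partial_w[wG(wv)]=M(wv)$. The boundary is a regular level set of a $C^1$ function, so $\Phi$ is $C^1$ for $E>0$, with

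$$\partial_E\Phi=D(a,c)/w,\qquad \partial_w\Phi=-P(a,c)/w. \tag{7}$$

We will find a point where the first derivative vanishes and the second does not.

By (6), the slice of $\Omega$ at height $z$ is an interval $[-\ell h,h]$, with $h=h(z)\ge0$. The integral over this slice is

$$\Delta(h)=\eta^{-1}\big[G(\eta(\ell h-1))-G(\eta(h+1)/\ell)\big].$$

Let $h_0=1/(\ell-1)$, so that both arguments of $G$ equal $\eta h_0$ when $h=h_0$. Choose $H$ with $(\ell-\ell^{-1})(H/2-h_0)>h_0$, and put $E(w)=wG(wH)$. Take $\eta$ and $w_0$ so small that all the arguments of $g$ and $G$ above lie in $J$ whenever $w\le w_0$ and $E\le E(w)$. Monotonicity of $g$ gives

$$\Delta(h)\ge-h_0\,g(\eta h_0)\quad(0\le h\le h_0),\qquad \Delta(h)\ge(\ell-\ell^{-1})(h-h_0)\,g(\eta h_0)\quad(h_0\le h\le H).$$

The set $\Omega(w,E(w))$ is convex, so its function $h(z)$ is concave with maximum $H$. Hence $h\ge H/2$ on at least half of its domain. The choice of $H$ now yields $\Phi(w,E(w))>0$. On the other hand, $\Phi(w,0)=0$, and $\Phi(w,E)<0$ for small $E>0$ because $g(-\eta)<0$. It follows that

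$$\varphi(w)=\min_{0\le E\le E(w)}\Phi(w,E)$$

is negative and is attained only at interior points. By (7), $D=0$ at every minimizer.

As $w\downarrow0$, the $v$-range of $\Omega$ stays in $[-\ell H,H]$ while its $z$-range shrinks to a point. Thus $\varphi(w)\to0$, and $\varphi$ is not constant. Locally in $w$, the minimizers lie in a fixed compact subinterval of $(0,E(w))$. By Danskin's envelope theorem, $\varphi$ is locally Lipschitz and its one-sided derivatives are values of $\partial_w\Phi$ at minimizers. So $P\ne0$ at some minimizer, for some $w$.

Fix this orbit. Since $D(a,c)=0$, the function $a+cu$ vanishes somewhere on it. A small increase of $a$ weakly increases $g(a+cu)$ everywhere on the orbit, and strictly increases it near that zero. Hence $D$ becomes positive. In the same way, a small decrease makes $D$ negative. A short segment in the $a$-direction completes the proof. ∎

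### A.3 Proof of Theorem 1

**Step 1: Rules that fail in matrix games.** Suppose $d\,f(\bar p,d)\le0$ for some $\bar p\in(0,1)$ and $d\ne0$. Consider a single decision with constant gap $d$. By uniqueness, the solution from $\bar p$ never crosses $\bar p$ towards the better action. Hence $\mathrm{NashConv}\ge|d|\min\{\bar p,1-\bar p\}$. From now on, assume $d\,f(p,d)>0$ for all $p\in(0,1)$ and $d\ne0$.

Suppose next that $f(p,\cdot)$ is odd for every $p$. Give each player one decision, with probabilities $q=\frac12+\delta y$ and $r=\frac12+\delta u$, and let $U_1=(q-\frac12)(r-\frac12)/\delta$. In the time $\tau=t/\delta$,

$$y'=f(\tfrac12+\delta y,\,u),\qquad u'=-f(\tfrac12+\delta u,\,y).$$

At $\delta=0$, small orbits circle the origin and cross the line $y=u$ transversally. So for small $\delta>0$, some nonconstant solution meets this line twice. Exchanging $y$ and $u$ reverses time, so that solution is periodic. It is fully mixed and avoids the unique equilibrium.

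In the remaining case, $g=f(\bar p,\cdot)$ is not odd for some $\bar p$. Take $w$ and an orbit of energy $E$ and period $T$ from Lemma 2. Parametrize the segment as $(a(\lambda),c(\lambda))$, $\lambda\in[-1,1]$. On it, $P$ has constant sign and $0<P_{\min}\le|P|\le P_{\max}$.

**Step 2: The game.** Let $N$ and $m$ be positive integers, and set

$$\delta=m^{-2},\qquad t_+=\bar p,\qquad t_-=1-\bar p,\qquad W_\pm=\lceil wm/t_\pm^N\rceil.$$

Player 2 plays a block of size $m$. If he chooses $n_2$ ones, put $\mathsf u=(n_2/m-\bar p)/\delta$.

Player 1's first decision, indexed by $0$, selects one of two corridors: action 1 selects $+$ and action 0 selects $-$. Each corridor consists of $N$ successive decisions, called gates. In corridor $+$, action 1 continues and action 0 ends her turn. In corridor $-$ the roles are reversed. If she passes every gate of corridor $\pm$, she plays a block of size $W_\pm$. Index the gates by $k=1,\dots,2N$.

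The payoff depends on parameters $\lambda_0,\dots,\lambda_{2N}\in[-1,1]$. Each choice $b\in\{0,1\}$ that player 1 makes pays her

$$(b-\bar p)(a+c\,\mathsf u).$$

The coefficients are $(a_0,c_0)=(\lambda_0,0)$ at decision $0$, $(a_k,c_k)=(a(\lambda_k),c(\lambda_k))$ at gate $k$, and $(0,1)$ in her blocks.

**Step 3: The fast limit.** Let $s\in[s_0,1-s_0]$, where $s_0>0$ is chosen below. Synchronize player 2's block at $r=\bar p+\delta u$ and both blocks of player 1 at $q=\bar p+\delta y$. Her two blocks have the same gap $u$, so they keep a common probability. Write

$$p_0=s+\delta\xi_0,\qquad p_k=\bar p+\delta\xi_k\quad(k\ge1).$$

Let $x_\pm$ be the probabilities of entering her blocks, and put $\mu=(W_+x_++W_-x_-)/m$. Differentiating the payoff shows that player 2's gap is

$$z=-\mu y-\frac1m\sum_{k\ge1}x_kc_k\xi_k. \tag{8}$$

We let $m\to\infty$ with $N$ and $s_0$ fixed. All estimates are uniform in $s$, in $\lambda$, and in $(\xi,y,u)$ on bounded sets. The expected payoff collected after decision $k\geq0$ is $O(\delta)+O(W_\pm\delta)=O(1/m)$. Therefore

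$$\mu=w+O(1/m),\qquad z=-wy+O(1/m),\qquad d_k=a_k+c_ku+O(1/m).$$

The error terms are polynomials in $(\xi,y,u)$ with coefficients $O(1/m)$, so their derivatives obey the same bounds. In the time $\tau=t/\delta$, the dynamics therefore converges on bounded intervals to the system in which $(u,z)$ follows (3) and

$$\xi_0'=f(s,\lambda_0),\qquad \xi_k'=g(a_k+c_ku)\quad(k\ge1).$$

Start at $\xi=0$, $u=0$ and $y=y_0<0$, where $G(-wy_0)=E$. The limiting solution crosses $u=0$ transversally at time $T$. For large $m$, the true solution thus has a return time $\tau^*=T+o(1)$ with $u(\tau^*)=0$, and $\tau^*$ depends continuously on $(\lambda,s)$. At this time,

$$\xi_0(\tau^*)=Tf(s,\lambda_0)+o(1),\qquad \xi_k(\tau^*)=D(a_k,c_k)+o(1)\quad(k\ge1). \tag{9}$$

**Step 4: The energy gained in one turn.** Apply Lemma 1 with $G_I=G$, except that $G_0(d)=\int_0^df(s,\cdot)$ at decision $0$. After division by $m$, the energy is

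$$\mathcal E=\mu G(u)+G(z)+\frac1m\sum_{k\ge0}x_kG_k(d_k).$$

Dots denote derivatives in the original time $t$. At every information set,

$$\dot p_I=O(1),\qquad \dot d_I=O(1/\delta),\qquad G_I'(d_I)-\dot p_I=O(\delta).$$

Decision $0$ and the gates therefore contribute $O(1/m)$ to $\dot{\mathcal E}$. The reach probabilities sum to $m\mu$ over player 1's blocks and to the constant $m$ over player 2's block. Lemma 1 gives

$$\dot{\mathcal E}=\dot\mu\,M(u)+\mathcal R+O(1/m),\qquad \mathcal R=\mu\,(g(u)-\dot q)\,\dot u+(g(z)-\dot r)\,\dot z.$$

Let $L$ be a Lipschitz constant of $f$ for probabilities near $\bar p$ and gaps near those on the chosen orbit. Then

$$|\mathcal R|\le L\big(|z\,g(z)|+w\,|u\,g(u)|\big)+o(1).$$

The main term of this bound does not depend on $N$ or $s$.

Next, $x_+=p_0\prod_+p_k$ and $x_-=(1-p_0)\prod_-(1-p_k)$, where the products run over the gates of each corridor. The terms containing $\dot p_0$ cancel to leading order, leaving

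$$\dot\mu=w\Big(\frac{s}{t_+}\sum_+\dot p_k-\frac{1-s}{t_-}\sum_-\dot p_k\Big)+O(1/m).$$

Integrate over one turn, and let $\Delta\mathcal E$ be the change in energy. For all large $m$,

$$\left|\frac{\Delta\mathcal E}{\delta}-w\Big(\frac{s}{t_+}\sum_+P(a_k,c_k)-\frac{1-s}{t_-}\sum_-P(a_k,c_k)\Big)\right|\le B, \tag{10}$$

where $B=1+L\oint(|zg(z)|+w|ug(u)|)\,d\tau$ is independent of $N$ and $s_0$.

**Step 5: Closing the orbit.** Choose $s_0$ so that

$$(1-s_0)P_{\min}-\frac{s_0P_{\max}}{\min\{t_+,t_-\}}\ge\frac{P_{\min}}2.$$

Then choose $N>2B/(wP_{\min})$, and finally take $m$ large. By (10), $\Delta\mathcal E$ has opposite signs on the faces $s=s_0$ and $s=1-s_0$. By (9), $\xi_k(\tau^*)$ has opposite signs on the faces $\lambda_k=\pm1$. The Poincaré–Miranda theorem provides $(\lambda,s)$ for which $\xi(\tau^*)=0$ and $\Delta\mathcal E=0$.

When $\xi=0$ and $u=0$, the quantities $x_k$, $\mu$ and $d_k=a_k$ do not depend on $y$. So $\Delta\mathcal E=0$ forces $G(z)$ to return to its initial value. Since $z>0$ at both times, $z$ itself returns. By (8), so does $y$.

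The solution is therefore periodic. It is fully mixed, and $(u,z)$ stays near the chosen orbit, away from the origin. Hence NashConv is positive on this compact trajectory. ∎

### A.4 Proof of Theorem 2

**Step 1: Synchronized profiles.** Let $p$ be the probability of In. Suppose the blocks of players 1 and 2 are synchronized at $q$ and $r$, and put

$$y=2C+2+W(q-\tfrac12),\qquad u=W(r-\tfrac12),\qquad z=C-py.$$

The gaps are $yu-\beta$ at the entry decision, $u$ in player 1's block and $z$ in player 2's block. For fixed $C$ and bounded $(y,u)$, equation (2) gives

$$\begin{aligned}
\dot p&=\kappa(p)(yu-\beta)+(\tfrac12-p)|yu-\beta|,\\
\dot y&=Wu/\beta-(y-2C-2)|u|+O(1/W),\\
\dot u&=Wz/\beta-u|z|+O(1/W).
\end{aligned}$$

Write $u=R\sin\theta$ and $z=\sqrt p\,R\cos\theta$. For $p$ and $R$ bounded away from zero, $\dot\theta=W\sqrt p/\beta+O(1)$ and

$$pR\dot R=\frac{z^2-2Cz}{2p}\,\dot p-pu^2|z|-z^2|u|+\big(C-(2C+2)p\big)z|u|+O(1/W). \tag{11}$$

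One revolution takes time $O(1/W)$. During it, $(p,R)$ changes by $O(1/W)$ and $\dot\theta$ is constant up to a factor $1+O(1/W)$. The increment of $(p,R)$ therefore equals the duration times the $\theta$-averaged vector field, up to $O(W^{-2})$. By Gronwall's inequality, as $W\to\infty$, $(p,R)$ converges uniformly on $[0,1]$ to the solution of the averaged system.

**Step 2: The averaged system.** Replace $p$ by the coordinate

$$\zeta=\frac{2CR}{\pi p}\Big(\frac12-p\Big),$$

and work in the region $\frac12\le R\le3$, $|\zeta|\le2$. In this step, $O(\cdot)$ refers to $C\to\infty$. In this region $p=\frac12+O(1/C)$ and $\kappa(p)\beta=1+O(C^{-2})$, and $y=(C-z)/p$ is positive and of order $C$.

Averaging $\dot p$ over $u\mapsto-u$ gives

$$-\kappa(p)\beta+(\tfrac12-p)\max\{y|u|,\beta\}.$$

The maximum differs from $y|u|$ by at most $\beta$, and only on a set of angles of measure $O(1/C)$. Let $\langle\cdot\rangle$ denote the average over $\theta$. From $\langle|\sin\theta|\rangle=2/\pi$ and $\langle|\sin\theta|\cos^2\theta\rangle=2/(3\pi)$ we obtain

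$$\langle y|u|\rangle=\frac{2CR}{\pi p},\qquad \Big\langle\frac{z^2-2Cz}{2p}\Big\rangle=\frac{R^2}4,\qquad \Big\langle\frac{z^2-2Cz}{2p}\,y|u|\Big\rangle=\frac{CR^3}{\pi p},$$

$$\big\langle pu^2|z|+z^2|u|\big\rangle=\frac{2(p^{3/2}+p)R^3}{3\pi},\qquad \langle z|u|\rangle=0.$$

The averaged system thus has $\dot p=\zeta-1+O(C^{-2})$. Substituting in (11) and differentiating $\zeta$ gives

$$\dot R=R\big(\zeta-\tfrac12-\nu R\big)+O(1/C),\qquad \dot\zeta=\frac{CR}{\pi p^2}(1-\zeta)+O(1),$$

where $\nu=(2+\sqrt2)/(3\pi)\in(0.36,0.37)$.

For large $C$, this field points strictly into the rectangle

$$\mathcal B=\{1\le R\le2,\ 0.9\le\zeta\le1.1\}.$$

Indeed, $\zeta-\frac12-\nu R$ exceeds $0.03$ on the side $R=1$ and is below $-0.12$ on the side $R=2$. On the other two sides, the term of order $C$ in $\dot\zeta$ dominates.

The uniform profile has $(\zeta,R)=(0,\sqrt2)$. From there $\zeta$ passes $0.9$ in time $O(1/C)$, while $R$ changes by $O(1/C)$. So this solution also enters $\mathcal B$.

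Fix such a $C$. Let $K_0$ be the set of synchronized profiles with $(\zeta,R)\in\mathcal B$. By Step 1, for large $W$ the map $\phi_1$ sends both $K_0$ and the uniform profile into the relative interior of $K_0$. During $[0,1]$, these trajectories are fully mixed, satisfy $R>\frac12$ and $q,r\in(\frac13,\frac23)$, and complete at least one revolution. Fix such a $W$.

**Step 3: Unsynchronized profiles.** Choose one information set at the last level of each block, and let $q$ and $r$ now denote their probabilities. Let $s_k$ be the largest value of $|p_I-q|$ at level $k$ of player 1's block, and let $u=\mathbb E[\mathsf u]$.

At the last level the gap is exactly $u$. At level $k$ it is $u(1+\epsilon_I)$, where $\epsilon_I$ is the difference between the expected numbers of later ones after actions 1 and 0. Hence $|\epsilon_I|\le2\sum_{j>k}s_j$.

For $p\in[\frac14,\frac34]$, the function (2) is $1$-Lipschitz in $d$ and satisfies $\partial_pf\le-|d|/2$. While all block probabilities lie in that interval, for almost every $t$,

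$$\dot s_k\le-\tfrac12|u|\,s_k+2|u|\sum_{j>k}s_j.$$

Put $S_1=\sum_k9^ks_k$. Since $2\sum_{k<j}9^k\le9^j/4$, we get $\dot S_1\le-\frac14|u|S_1$. The same construction for player 2 gives $\dot S_2\le-\frac14|z|S_2$, where $z$ is the gap at his last level.

Let $K_\eta$ consist of the profiles with $(p,q,r)\in K_0$ and $S_1,S_2\le\eta$. This set is compact and has nonempty interior in the space of all profiles. For small $\eta$, its trajectories stay close on $[0,1]$ to those from $K_0$. Therefore $(p,q,r)$ ends in the interior of $K_0$. Also $\int_0^1|u|$ and $\int_0^1|z|$ are positive, so $S_1$ and $S_2$ end below $\eta$. Thus $\phi_1(K_\eta)\subset\operatorname{int}K_\eta$.

By continuity, $\phi_1$ also maps a small closed ball around the uniform profile into $\operatorname{int}K_\eta$. Let $K$ be the union of this ball and $K_\eta$. When both are taken small enough, every profile in $\phi_{[0,1]}(K)$ is fully mixed and has $(u,z)\ne0$. This compact set contains all forward trajectories from $K$, and NashConv is positive on it. ∎

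### A.5 Proof of Corollary 1

By compactness, there are $\eta,\varepsilon>0$ with the following two properties. The $\eta$-neighbourhood of $\phi_1(K)$ lies in $K$. The $\eta$-neighbourhood of $\phi_{[0,1]}(K)$ consists of fully mixed profiles with $\mathrm{NashConv}\ge2\varepsilon$.

By induction, it suffices to show that on each interval $[j,j+1]$ the perturbed path stays within $\eta$ of the exact solution started from its position at time $j$.

For small payoff perturbations this follows from Gronwall's inequality. Such perturbations also change NashConv by less than $\varepsilon$.

For the recursion, interpolate the iterates linearly at the times $\sum_{j<k}\alpha_j$, and stop if an iterate leaves the interior of the strategy space. The rule is Lipschitz in the advantages. Each update direction is therefore the exact field, plus a bias $O(\sigma)$, plus a martingale difference with conditional second moment $O(\sigma^2)$.

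Let $\Sigma^2=\sum_k\alpha_k^2$. By Doob's inequality, with probability at least $1/2$ all step-weighted partial sums of the martingale differences are $O(\sigma\Sigma)$. On this event, since $\alpha_k\le\Sigma$, Gronwall's inequality bounds the error on every unit interval by $O(\sigma+\Sigma+\sigma\Sigma)$. This is below $\eta$ for small $\sigma$ and $\Sigma$. ∎

### A.6 Proof of Proposition 1

The vector $e_i$ is a projection onto a closed convex cone, so it is Lipschitz in $(x_1,x_2)$. The field (4) either vanishes or points towards $e_i/e_i(\varnothing)\in X_i$. Hence solutions are unique and stay in $X_1\times X_2$.

The optimality conditions over the cone give

$$\langle v_i,\dot x_i\rangle=\|e_i\|^2,\qquad \langle v_i,x-x_i\rangle\le\|e_i\|\,\|x\|\quad\text{for all }x\in X_i. \tag{12}$$

The maximum in (4) therefore equals $\frac12\|e_i\|^2$. By the envelope theorem,

$$\frac{d}{dt}\,\tfrac12\|e_i\|^2=\langle\dot v_i,\dot x_i\rangle-e_i(\varnothing)\,\|e_i\|^2.$$

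The first terms cancel when summed over the two players.

Every $x\in X_i$ satisfies $\|x\|^2\le n$, so $e_i(\varnothing)\ge\|e_i\|/\sqrt n$. With $\gamma^2=\|e_1\|^2+\|e_2\|^2$, we get

$$\frac{d}{dt}\frac{\gamma^2}{2}\le-\frac{\|e_1\|^3+\|e_2\|^3}{\sqrt n}\le-\frac{\gamma^3}{\sqrt{2n}}.$$

Hence $\gamma(t)\le\sqrt{2n}/t$. By (12), $\mathrm{NashConv}\le\sqrt n\,(\|e_1\|+\|e_2\|)\le\sqrt{2n}\,\gamma\le2n/t$. ∎
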